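# A Short Proof of the Structure Theorem for the Tight Smooth Approximation of the Maximum Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin and Zhang [*A tight smooth approximation of the maximum function and its applications*, J. Convex Analysis 29/4 (2022) 1193–1224] describe the upper compensated convex transform of the maximum function by locating the projection of a point on a simplex. We prove their main theorem in full by translating the point and replacing its negative components by zero. The proof needs no optimality conditions, duality, differentiation or continuity argument. In dimensions $m\ge2$ we also give short proofs of their tightness criterion, their error bound, and their pointwise and averaged comparisons with 'log-sum-exp' smoothing. For the averaged comparison we find the exact asymptotic order.

**Keywords:** Maximum function, compensated convex transforms, projection onto a simplex, tight approximation, log-sum-exp.

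**2010 Mathematics Subject Classification:** 90C25, 90C20, 52A41.

## 1. Introduction

In this paper we give an elementary treatment of the smoothing of

$$f_m(x)=\max\{x_1,\dots,x_m\},\qquad x\in\mathbb R^m,$$

by Zhang's upper compensated convex transform [18],

$$C^u_\lambda(f_m)(x)=\lambda|x|^2-\operatorname{co}\big[\lambda|\cdot|^2-f_m\big](x),\qquad\lambda>0. \tag{1}$$

Here co denotes the convex envelope. The value of (1) at $x$ is determined by the point nearest to $x$ in $\Delta_m/(2\lambda)$, where $\Delta_m$ is the standard simplex. The main result of Yin and Zhang [17, Theorem 2.2] computes this point and characterises the face which contains it in its relative interior. Their proof compares tangent planes of the convex envelope with a family of paraboloids, minimises the differences, and then treats the maximality of the face separately.

The projection formula has a long history in optimization, going back at least to Held, Wolfe and Crowder [9]; see also [4, 5, 15]. Chen and Ye [3] derive it from Moreau's identity and a piecewise quadratic minimisation. Another standard route shows by optimality conditions or duality that the projection is obtained by thresholding, and then solves a piecewise linear equation for the threshold (see [1, Section 6.4], [7, Appendix A.1], [8, Lemma 14]). The simplest earlier proof known to us which also identifies the face explicitly is that of Wang and Carreira-Perpiñán [16]. It applies the Karush–Kuhn–Tucker (KKT) theorem, and then finds the number of positive components by a calculation in three cases.

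We choose the face first, using one comparison between consecutive indices. The inequalities in the theorem then say that a translate of $x$ has its nearest point in the non-negative orthant *on the simplex*. This observation yields the formula, the face and both directions of the characterisation together.

The ingredients are not new. Translation invariance of the projection is recorded in [2, Fact 2] and [11, Proposition 2], and the recursion between consecutive thresholds is used in algorithms such as [4]. Verifying a candidate on a larger set is the idea behind Everett's sufficiency principle [6]; a verification through the KKT conditions is noted in [16, Remark 1]. Our contribution is to arrange these facts into a proof which needs nothing else. Remark 2.2 lists the steps that disappear.

The paper is organised as follows. In Section 2 we prove the structure theorem and deduce the tightness criterion and the error estimates. In Section 3 we compare (1) with the 'log-sum-exp' function

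$$H^{(m)}_\mu(x)=\frac1\mu\log\sum_{j=1}^m e^{\mu x_j},\qquad\mu>0.$$

We recover Theorems 4.1 and 4.4 of [17] without the technical lemmas in its Appendix, and extend the two planar assertions of the latter theorem to every $m\ge2$.

Throughout, $e_1,\dots,e_m$ is the standard basis, $\mathbf 1=(1,\dots,1)$, $|\cdot|$ is the Euclidean norm and $t_+=\max\{t,0\}$. We write $\Delta_k\subset\mathbb R^m$ for the convex hull of $e_1,\dots,e_k$ and $P_Kx$ for the point of $K$ nearest to $x$. We abbreviate

$$a=\frac1{2\lambda}.$$

## 2. The structure of the upper transform

The simplex $a\Delta_m$ consists of the vectors with non-negative components adding up to $a$. Each such vector lies in the relative interior of exactly one face, namely the face spanned by those $ae_j$ for which its $j$th component is positive. For $x\in\mathbb R^m$ put

$$t_k=\frac{x_1+\dots+x_k-a}{k},\qquad 1\le k\le m.$$

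The following is [17, Theorem 2.2]. There $k$ is described as the largest integer satisfying (2); we show that it is the only one.

**Theorem 2.1.** *Let $\lambda>0$ and $x_1\ge x_2\ge\dots\ge x_m$. Exactly one $k\in\{1,\dots,m\}$ satisfies*

$$\text{(i)}\quad 0<x_j-t_k\le a\quad(1\le j\le k),\qquad\quad\text{(ii)}\quad x_s-t_k\le0\quad(k<s\le m), \tag{2}$$

*namely the largest $k$ with $x_k>t_k$. For this $k$,*

$$P_{a\Delta_m}x=P_{a\Delta_k}x=\sum_{j=1}^k(x_j-t_k)e_j. \tag{3}$$

*The projection lies in the relative interior of an $(\ell-1)$-dimensional face of $a\Delta_m$ if and only if $\ell=k$, and that face is $a\Delta_k$. If $x_1-x_s\ge a$, then $s>k$.*

**Proof.** As $x_1>t_1$, there is a largest $k$ with $x_k>t_k$. If $k<m$, then $t_{k+1}\ge x_{k+1}$, so

$$kt_k=(k+1)t_{k+1}-x_{k+1}\ge kx_{k+1}.$$

Hence $x_j-t_k$ is positive exactly when $j\le k$. These $k$ positive numbers add up to $a$, so (2) holds.

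Now let $k$ be any index satisfying (2). Put $z=x-t_k\mathbf 1$, and let $p\in a\Delta_k$ be the sum in (3). By (2), $p_j=(z_j)_+$ for every $j$. Thus, component by component, $p$ is the unique point nearest to $z$ in $[0,\infty)^m$, and hence also in the subsets $a\Delta_m$ and $a\Delta_k$. In these two sets $x$ and $z$ have the same nearest points, because

$$|x-q|^2-|z-q|^2=|x|^2-|z|^2-2at_k$$

does not depend on $q\in a\Delta_m$. This proves (3).

The positive components of $P_{a\Delta_m}x$ are therefore exactly the first $k$. This identifies the face and shows that $k$ is unique. Finally, $s\le k$ implies $x_1-x_s=p_1-p_s<a$. □

**Remark 2.2.** The proof does not presuppose that a nearest point exists or is unique, and it is valid over any ordered field if squared distances are compared. It omits three steps found in the earlier arguments.

(a) No necessary condition for a minimum is derived. The KKT theorem in [16], Moreau's identity in [3] and the tangent planes in [17] all serve that purpose. Here (2) is necessary because it is sufficient and some index satisfies it.

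(b) The equation $\sum_j(x_j-t)_+=a$ is not studied. We do not need to obtain a root by continuity, prove it unique, or locate it among the $x_j$.

(c) The rule $k=\max\{j:x_j>t_j\}$ needs no separate verification. This rule is Theorem 1 of [16], which is the purpose of the three cases treated there.

To pass from the projection to the transform we use the distance formula of [18], quoted as (10) in [17]. We write it as a maximum, which exhibits (1) as a smoothing of Nesterov's type [12] (compare [13, Section 2.3]). A proof is included for completeness.

**Lemma 2.3.** *For $\lambda>0$ and $x\in\mathbb R^m$,*

$$C^u_\lambda(f_m)(x)=\max_{w\in\Delta_m}\Big\{w\cdot x+\frac{1-|w|^2}{4\lambda}\Big\}, \tag{4}$$

*and the maximum is attained at $w=2\lambda P_{a\Delta_m}x$.*

**Proof.** Let $h(y)=\min_j|y-ae_j|^2$, so that $\lambda|y|^2-f_m(y)=\lambda h(y)-1/(4\lambda)$. The function $\operatorname{dist}^2(\cdot,a\Delta_m)$ is convex and lies below $h$, hence below $\operatorname{co}[h]$.

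For the reverse inequality write $P_{a\Delta_m}x=aw$. Then $x$ is the convex combination, with weights $w_j$, of the points $x-aw+ae_j$. At each of these points $h\le|x-aw|^2$. Thus $\operatorname{co}[h](x)=\operatorname{dist}^2(x,a\Delta_m)$, and (1) becomes

$$C^u_\lambda(f_m)(x)=\lambda|x|^2+\frac1{4\lambda}-\lambda\min_{w\in\Delta_m}|x-aw|^2.$$

Expanding the square gives (4). □

For $m\ge2$, let $d(x)\ge0$ be the largest component of $x$ minus the second largest, counted with multiplicity.

**Corollary 2.4.** *Let $m\ge2$, $\lambda>0$ and $x\in\mathbb R^m$, and let $k$ be the number of positive components of $P_{a\Delta_m}x$. The error $E(x)=C^u_\lambda(f_m)(x)-f_m(x)$ satisfies*

$$E(x)\le\frac{k-1}{4k\lambda}\le\frac{m-1}{4m\lambda}, \tag{5}$$

*with equality throughout when all components of $x$ are equal. Moreover,*

$$\frac\lambda2\,\big(a-d(x)\big)_+^2\le E(x)\le\lambda\,\big(a-d(x)\big)_+^2. \tag{6}$$

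*In particular $E(x)\ge0$, and $E(x)=0$ if and only if $d(x)\ge1/(2\lambda)$.*

**Proof.** By symmetry assume $x_1\ge\dots\ge x_m$, and write $d=x_1-x_2$. The maximiser in (4) satisfies $w\cdot x\le x_1$, and $|w|^2\ge1/k$ by the Cauchy–Schwarz inequality. This gives (5). If all components of $x$ are equal, Theorem 2.1 gives $w=\mathbf 1/m$, and equality holds.

For any $w\in\Delta_m$ put $s=1-w_1\ge0$. Then $w\cdot x\le x_1-sd$ and $|w|^2\ge(1-s)^2$, so

$$w\cdot x+\frac{1-|w|^2}{4\lambda}-x_1\le s(a-d)-\frac{s^2}{4\lambda}\le\lambda(a-d)_+^2.$$

For the lower bound in (6), take $w=(1-s)e_1+se_2$ with $s=\lambda(a-d)_+\in[0,1/2]$. The left side above then equals $s(a-d)-s^2/(2\lambda)=\frac\lambda2(a-d)_+^2$. □

**Remark 2.5.** The tightness criterion and the bound (5) are Corollary 2.3, Corollary 2.5 and Remark 2.6 of [17]. In the language of 'sparsemax', the criterion appears in Martins and Astudillo [11, Proposition 3], and the bound in terms of $m$ in Lee, Choi and Oh [10].

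## 3. Comparisons with the log-sum-exp approximation

We begin with the pointwise comparison [17, Theorem 4.1]. Our proof combines (4) with the classical entropy lower bound for log-sum-exp (see [14, Section 16]), which is an instance of Jensen's inequality.

**Theorem 3.1.** *If $m\ge2$ and $\lambda>0$, then $f_m(x)\le C^u_\lambda(f_m)(x)<H^{(m)}_{4\lambda}(x)$ for all $x\in\mathbb R^m$.*

**Proof.** The first inequality is in Corollary 2.4. Assume that $x$ is sorted, take $k$ from Theorem 2.1, and let $w=2\lambda P_{a\Delta_m}x$. If $k=1$, then $C^u_\lambda(f_m)(x)=x_1<H^{(m)}_{4\lambda}(x)$. Otherwise $0<w_j<1$, and so $-\log w_j>1-w_j$, for all $j\le k$. By concavity of the logarithm and (4),

$$4\lambda H^{(m)}_{4\lambda}(x)\ge\sum_{j=1}^kw_j\log\frac{e^{4\lambda x_j}}{w_j}>4\lambda\,w\cdot x+1-|w|^2=4\lambda\,C^u_\lambda(f_m)(x).\qquad\square$$

We turn to the averaged comparison. For $\lambda>1$ and $\alpha,r>0$ put $\mu=\alpha\lambda\log\lambda$ and

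$$A(\lambda,\alpha,r,m)=\int_{|x|\le r}\frac{C^u_\lambda(f_m)(x)-f_m(x)}{H^{(m)}_\mu(x)-f_m(x)}\,dx.$$

Theorem 4.4 of [17] states that $A\to0$ as $\lambda\to\infty$ when $m\ge2$ and $\alpha<2$. For $m=2$ it also states that $A\to0$ when $\alpha=2$, and that $A\to\infty$ when $\alpha>2$. All three assertions follow from one estimate.

**Theorem 3.2.** *Let $m\ge2$ and $\alpha,r>0$. There are constants $c_1,c_2>0$, depending only on $m$, $\alpha$ and $r$, such that for all sufficiently large $\lambda$,*

$$c_1\frac{\lambda^{\alpha/2-1}}{(\log\lambda)^2}\le A(\lambda,\alpha,r,m)\le c_2\frac{\lambda^{\alpha/2-1}}{(\log\lambda)^2}.$$

*Consequently, as $\lambda\to\infty$, we have $A\to0$ if $\alpha\le2$ and $A\to+\infty$ if $\alpha>2$.*

**Proof.** For sorted $x$ the denominator of the integrand equals

$$\frac1\mu\log\Big(1+\sum_{j=2}^me^{-\mu(x_1-x_j)}\Big),$$

and the largest term of the sum is $e^{-\mu d(x)}\le1$. We have $\log(1+u)\le u$ for $u\ge0$, and $\log(1+u)\ge u/2$ for $0\le u\le1$. Hence, by symmetry, for all $x$,

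$$\frac{e^{-\mu d(x)}}{2\mu}\le H^{(m)}_\mu(x)-f_m(x)\le\frac{m\,e^{-\mu d(x)}}{\mu}.$$

Let $\varphi(t)=\lambda\mu(a-t)^2e^{\mu t}$ for $0\le t\le a$, and $\varphi(t)=0$ otherwise. By (6), the integrand of $A$ lies between $\varphi(d(x))/(2m)$ and $2\varphi(d(x))$.

Put $I=\int_0^a\varphi(t)\,dt$ and $\rho=r/(2\sqrt m)$, and take $\lambda$ so large that $a\le\rho$. We claim that

$$\rho^{m-1}I\le\int_{|x|\le r}\varphi(d(x))\,dx\le m^2(2r)^{m-1}I.$$

For the upper bound, integrate $\varphi(d(x))\le\sum_{i\ne j}\varphi(x_i-x_j)$ over $[-r,r]^m$, taking the variable $x_i$ first in each term. For the lower bound, integrate only over the set

$$0\le x_1-x_2\le a,\qquad 0\le x_2\le\rho,\qquad-\rho\le x_j\le0\quad(3\le j\le m).$$

On this set $d(x)=x_1-x_2$, and $|x|\le r$ because every $|x_j|\le2\rho$. The claim follows.

Finally, the substitution $v=\mu(a-t)$ and the identity $\mu a=\frac\alpha2\log\lambda$ give

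$$I=\frac{\lambda e^{\mu a}}{\mu^2}\int_0^{\mu a}v^2e^{-v}\,dv=\frac{\lambda^{\alpha/2-1}}{\alpha^2(\log\lambda)^2}\int_0^{\mu a}v^2e^{-v}\,dv.$$

The last integral tends to $2$ as $\lambda\to\infty$, which proves the theorem. □
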